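# Compression Thresholds for Scalable Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much compression the Scalable Compressed Gossip algorithm of Toghani and Uribe tolerates before its running time stops being linear in the network size $n$. The existing guarantee requires a relative compression error $\omega=O(n^{-2})$. We prove that the threshold is the constant $1/2$. On paths and rings, the optimally tuned worst-case time is $\Theta(n)$ for $\omega<1/2$, $\Theta(n^{4/3})$ for $\omega=1/2$, and $\Theta(n^2)$ for $\omega>1/2$. We give matching bounds for every network and every $\omega$. The standard sparsifiers have thresholds of their own. Random sparsification scales linearly exactly when it keeps more than half of the coordinates. Greedy sparsification does so when it keeps more than a third, and fails when it keeps less than a third.

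## I. Introduction

We study $n$ agents on a connected network, each holding a vector $\mathbf x_i(0)\in\mathbb R^d$. By exchanging compressed messages with their neighbors, they all wish to compute
$$\bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i(0).$$

On poorly connected networks, plain gossip [2] needs order $n^2$ rounds to gain one digit of accuracy, and momentum reduces this to order $n$ [3]. Separately, error feedback lets gossip use arbitrary contractive compression [4] without worsening its dependence on the network [5]. Toghani and Uribe [1] combined the two devices in *Scalable Compressed Gossip* (SCG). They proved linear scaling for a relative compression error $\omega=O(n^{-2})$, and conjectured that a smaller stepsize permits a proportionally larger $\omega$. Their experiments use far coarser quantizers than their theorem allows. One of these performs well, while another diverges for some network sizes.

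More recently, Ascent-gossip [6] obtained acceleration for every $\omega<1$. It repeats the compression within each iteration, as in [7], until the error is polynomially small in the spectral gap. The accelerated rate in [8] for gradients with relative error also requires an error that vanishes as the conditioning worsens.

We ask *which fixed compression operators, applied once per round, preserve the linear scaling of SCG*. The answer depends on how far the transmitted estimate trails the true state. Error feedback is known to act like a delay [9], and Nesterov's extrapolation supplies extra damping [10]. A full step of gradient delay already destroys Nesterov acceleration [11]. We show that the damping in SCG absorbs any average lag shorter than one round.

Our contributions are the following:

- We find the exact range of $\omega$ for the tuning of [1] on paths and rings, which settles the conjectured trade-off.
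- We determine the optimally tuned worst-case time of SCG, up to absolute constants, for every network and every $\omega$.
- We locate the thresholds of the three operators in [1]: $k=d/2$ for $\mathrm{rand}_k$, $\sqrt d$ quantization levels for $\mathrm{qsgd}_k$, and $k=d/3$ for $\mathrm{top}_k$.

Our worst-case analysis follows the robust-control approach to inexact first-order methods [12], [13]. For $\mathrm{top}_k$, we combine classical averaging with a combinatorial study of waiting times, similar in viewpoint to age-of-information scheduling [14].

Section II gives the setup and the results, and Section III proves them. Section IV evaluates the thresholds in the settings of [1], and Section V concludes.

**⋄ Notation:** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The positive constants $c,C$ may change between lines. We write $\lesssim$ and $\asymp$ for inequality and equality up to constants. These constants are absolute in Theorems 1 and 2. Elsewhere they may depend on the operator, including its dimension, but never on the network. For a quantity $F$ at time $t$, $F^+$ is its value at time $t+1$, and $\Delta F=F^+-F$.

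## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** The mixing matrix $W$ is symmetric and doubly stochastic, with simple eigenvalue $1$. Let $\delta$ and $\beta\le2$ be the smallest nonzero and the largest eigenvalues of $I-W$, and let $\kappa=\beta/\delta$. Metropolis–Hastings weights give $\delta\ge1/(25n^2)$ on every connected graph [1, proof of Theorem 1]. Paths and rings always carry these weights below, with $n\ge3$. Their edges have weight $1/3$, so $\kappa\asymp n^2$, $\beta\le4/3$, and $\beta\to4/3$.

**⋄ Compression Operator:** For $\omega\in[0,1)$, the class $\mathcal Q_\omega$ consists of the possibly random maps $Q$ with
$$\mathbb E\|Q(u)-u\|^2\le\omega^2\|u\|^2\qquad\text{for all }u\in\mathbb R^d.$$
Different calls use independent randomness. We say that $Q$ has *bias* $\eta$ if $\mathbb EQ(u)=(1-\eta)u$ for all $u$. The examples in [1] are:

- $\mathrm{rand}_k$ keeps $k$ uniformly random coordinates. Here $\omega^2=\eta=1-k/d$.
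- $\mathrm{top}_k$ keeps the $k$ coordinates of largest magnitude, with ties broken by index. Here $\omega^2=1-k/d$.
- $\mathrm{qsgd}_k$ rounds without bias to $L=2^{k-1}-1$ levels and divides by $\tau=1+\min\{d/L^2,\sqrt d/L\}$. Here $\omega^2=\eta=1-1/\tau$.

**⋄ Algorithm:** Stack the agents' vectors as rows, and apply $Q$ row by row. Starting from $\hat X(0)=0$ and $Y(0)=X(0)$, SCG performs
$$\begin{aligned}\hat X(t+1)&=\hat X(t)+Q\big(X(t)-\hat X(t)\big),\\ Y(t+1)&=X(t)+\gamma(W-I)\hat X(t+1),\\ X(t+1)&=(1+\sigma)Y(t+1)-\sigma Y(t).\end{aligned}\tag{1}$$
A *tuning* is a pair $\gamma>0$, $\sigma\in[0,1)$. Throughout, we write
$$m=\gamma\beta,\qquad a=1-\sigma.$$
The momentum of [1] is $\sigma=(5n-\sqrt\gamma)/(5n+\sqrt\gamma)$. With Metropolis–Hastings weights it satisfies $a\le2\sqrt{\gamma\delta}$.

Let $\Psi(t)=\|X(t)-\mathbf 1\bar{\mathbf x}^\top\|$ and $\rho=\sup_{X(0)}\limsup_t(\mathbb E\Psi(t)^2)^{1/(2t)}$. The *convergence time* is $T=1/(1-\rho)$, with $T=\infty$ if $\rho\ge1$. We call $Q$ *scalable* if there are $c,C>0$ such that every $W$ has a tuning with
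$$\mathbb E\Psi(t)^2\le Ce^{-ct/\sqrt\kappa}\|X(0)\|^2\qquad\text{for all }t\text{ and }X(0).\tag{2}$$
The right side involves $\|X(0)\|$ rather than $\Psi(0)$ because the estimates $\hat X$ start at zero.

**⋄ Comparison:** Table I counts compressed messages per agent for each digit of accuracy. The last three rows hold for fixed $\omega$.

| Algorithm | Range of $\omega$ | Messages |
|---|---|---|
| Compressed gossip [4], [5] | $[0,1)$ | $O(\kappa/(1-\omega))$ |
| SCG [1] | $O(n^{-2})$ | $O(n)$ |
| Ascent-gossip [6] | $[0,1)$ | $O(\delta^{-1/2}\log(1/\delta)/(1-\omega))$ |
| SCG, this work | $[0,1/2)$ | $\Theta(\kappa^{1/2})$ |
| SCG, this work | $1/2$ | $\Theta(\kappa^{2/3})$ |
| SCG, this work | $(1/2,1)$ | $\Theta(\kappa)$ |

*Table I: Worst-case guarantees over $\mathcal Q_\omega$.*

Repeating any operator $O(1/(1-\omega))$ times, as in [7], brings its error below $1/3$. The fourth row therefore also removes the logarithm from the third.

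**⋄ Main Results:** We begin with a fixed tuning.

**Theorem 1 (Feasible compression).** *Let $m\le2/3$, $\sigma\ge1/2$, and $q=m/(a+\sigma m)\in(0,1]$.*

*(a) If $a\le2\sqrt{\gamma\delta}$ and $\omega^{-2}\ge1+a+\frac{(2+\sigma)q}{1-m}$, then every $Q\in\mathcal Q_\omega$ satisfies*
$$\mathbb E\Psi(t)^2\le14\,(1-a/500)^t\,\|X(0)\|^2.$$

*(b) If $d\ge2$ and $\omega^{-2}\le1+\frac{(2+\sigma q)q}{1-m}$, then $T=\infty$ for some deterministic linear $Q\in\mathcal Q_\omega$.*

The bound on $\omega^{-2}$ in (a) never exceeds $(4-m)/(1-m)$, and the bound in (b) tends to this value as $a\to0$. Fix $d\ge2$ and $\gamma\le1/2$, and use the momentum of [1]. It follows that $T<\infty$ for all $Q\in\mathcal Q_\omega$ on all paths and rings **if and only if**
$$\omega^2\le\frac{3-4\gamma}{12-4\gamma},\tag{3}$$
and in that case $T=O(n/\sqrt\gamma)$. For $\gamma\asymp1/n$, both bounds in Theorem 1 tend to $4$. This stepsize therefore enlarges the feasible range by only a constant factor, instead of the factor $n$ conjectured in [1].

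We next optimize both parameters.

**Theorem 2 (Phase transition).** *Let $d\ge2$ and $h=(2\omega-1)/(1-\omega)$. For every $W$ and every $\omega\in[0,1)$,*
$$\inf_{\gamma,\sigma}\ \sup_{Q\in\mathcal Q_\omega}T\ \asymp\ \begin{cases}\sqrt{\kappa/|h|},&h\le-\kappa^{-1/3},\\ \kappa^{2/3},&|h|\le\kappa^{-1/3},\\ \kappa h,&h\ge\kappa^{-1/3}.\end{cases}$$

For a sparsifier, $\omega<1/2$ means $k>3d/4$. The actual operators do better. If the mean of $Q$ is linear, the threshold depends only on the bias.

**Theorem 3 (Random operators).** *Let $Q\in\mathcal Q_\omega$, for any $\omega<1$, have bias $\eta\in[0,1)$. Let $T^\star=\inf_{\gamma,\sigma}T$.*

*(a) If $\eta<1/2$, then $Q$ is scalable and $T^\star\asymp\sqrt\kappa$.*

*(b) If $\eta=1/2$, then $T^\star\lesssim\kappa^{2/3}$. For $Q=\mathrm{rand}_{d/2}$ we also have $T^\star\gtrsim(w\kappa)^{2/3}$, where $w=\min_i(1-W_{ii})$.*

*(c) If $\eta>1/2$, then $T^\star\asymp\kappa$.*

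On paths and rings, $\mathrm{rand}_k$ thus takes time $\Theta(n)$, $\Theta(n^{4/3})$, or $\Theta(n^2)$ according as $k$ is above, equal to, or below $d/2$. Greedy selection lowers the threshold further.

**Theorem 4 (Greedy sparsification).** *The operator $\mathrm{top}_k$ is scalable if $k>d/3$. If $k<d/3$, it is not scalable, and (2) already fails on paths.*

In the scalable cases of Theorems 3 and 4, the momentum of [1] with a small constant stepsize gives $T=O(n)$ on every connected graph with Metropolis–Hastings weights.

## III. Convergence Analysis

Let $U(t)=X(t)-\hat X(t)$ be the input to the compressor, and let $R(t)=U(t)-Q(U(t))$ be its residual. Put $P(t)=Y(t)-Y(t-1)$ and $V(t)=X(t)-X(t-1)$, with $P(0)=V(0)=0$. The columns of $P$ and $V$ sum to zero, and $U^+=R+V^+$.

Fix an orthonormal eigenbasis of $\gamma(I-W)$. A *mode* is a basis vector with nonzero eigenvalue $\mu\in[m/\kappa,m]$, together with one of the $d$ coordinates. Lowercase letters denote coefficients in a mode, so $\Psi^2$ is the sum of $x^2$ over all modes. With $b=a+\sigma\mu$, update (1) gives
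$$p^+=(1-b)p-\mu(y-r),\qquad y^+=y+p^+,\tag{4}$$
along with $x=y+\sigma p$ and $v^+=p^++\sigma(p^+-p)$. If $\mu\le1$ and $a\le2\sqrt{\gamma\delta}$, then $\mu\le b\le\min\{1,3\sqrt\mu\}$.

We first prove two lemmas, one for upper bounds and one for lower bounds.

**Lemma 1.** *Let $0<\mu\le2/3$, and put $N=y^2+p^2/\mu$ and $J=(2(1-b)yp+p^2)/\mu$.*

*(a) Any recursion (4) with $0\le b\le\min\{1,3\sqrt\mu\}$ satisfies*
$$|J|\le\frac{2N}{\sqrt\mu},\qquad|p^+-p|\le4\mu(\sqrt N+|r|),\qquad\Delta J\le-N+2r^2+\frac{21(p^+)^2}{\mu}.$$

*(b) For a mode of SCG with $\sigma\ge1/2$, put $\nu=\frac{2+\sigma}{1-\mu}$ and $\phi=\nu y^2+2\sigma^2p^2/\mu-x^2$. Then $\max\{x^2,N/4\}\le\phi\le9N$, and*
$$\Delta\phi=2r(\nu p^+-v^+)-(v^+)^2-\frac{\nu b+\sigma a}{\mu}(p^+)^2.\tag{5}$$

*Proof.* (a) The first two bounds follow from $|y|\le\sqrt N$, $|p|\le\sqrt{\mu N}$, and $2|yp|\le\sqrt\mu N$. Substituting (4) gives
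$$\mu\,\Delta J=-2\mu y^2+2\mu yr-2byp^++(3-2b)(p^+)^2-p^2.\tag{6}$$
Now use $2yr\le y^2/2+2r^2$ and $2b|yp^+|\le\mu y^2/2+18(p^+)^2$.

(b) The bounds follow from $\nu\le9$ and $x^2\le y^2/(1-\mu)+\sigma^2p^2/\mu$. Let $\alpha=p^+-p$. Recursion (4) can be written in two ways:
$$\mu r=\mu y+bp^++(1-b)\alpha=\mu x+ap^++\sigma\alpha.$$
Multiply the first form by $2p^+/\mu$ and the second by $2v^+/\mu$ to obtain
$$\begin{aligned}\Delta\Big(y^2+\frac{1-b}{\mu}p^2\Big)&=2rp^+-\frac{(2b-\mu)(p^+)^2+(1-b)\alpha^2}{\mu},\\ \Delta\Big(x^2+\frac{\sigma(1+a)}{\mu}p^2\Big)&=2rv^++(v^+)^2-\frac{2a(p^+)^2+\sigma(2+\sigma)\alpha^2}{\mu}.\end{aligned}$$
Subtract the second line from $\nu$ times the first. Since $\nu(1-b)=\sigma(2+\sigma)$ and $\nu(b-\mu)=(2+\sigma)a$, the result is (5). ∎

The next lemma also covers $Q(u)=(1-\eta)u$ with complex $\eta$, acting on two coordinates identified with $\mathbb C$.

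**Lemma 2.** *Let $Q$ have bias $\eta$ with $|\eta|<1$, and suppose $T<\infty$. For every nonzero eigenvalue $\mu$, all roots of*
$$\chi(z)=(z-\eta)(z-1)(z-\sigma)+(1-\eta)\mu z\big((1+\sigma)z-\sigma\big)$$
*lie in the open unit disc. If $\eta$ is real, then*
$$(1-\eta)(1+2\sigma)m<2(1+\eta)(1+\sigma),\tag{7}$$
$$\sigma m\big((1+\sigma)\eta-1\big)<a(1-\sigma\eta),\tag{8}$$
$$T\ge\tfrac16\max\big\{\sqrt{\kappa/m},\ \kappa a/m\big\}.\tag{9}$$

*Proof.* The expectations obey (1) with $Q$ replaced by multiplication by $1-\eta$. For a mode with $x(0)=1$, taking generating functions gives
$$\sum_{t\ge0}\mathbb Ex(t)z^{-t}=\frac{z(z-\sigma)(z-\eta)}{\chi(z)}.$$
Evaluating $\chi$ at $\sigma$ and $\eta$ shows that the numerator and denominator can share only the roots $0$ and $\sigma/(1+\sigma)$. Hence the roots of $\chi$ satisfy $|z_i|\le\max\{\rho,1/2\}$, and $|1-z_i|^{-1}\le2T$.

For real $\eta$, it follows that $\chi(-1)<0$, which is (7). It also follows that $\prod_{i<j}(1-z_iz_j)>0$. By Vieta's formulas this product equals
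$$(1-\eta)\big[a(1-\sigma\eta)-\sigma m((1+\sigma)\eta-1)\big],$$
which gives (8). Finally,
$$\frac a\mu\le\frac{\chi'(1)}{\chi(1)}=\sum_i\frac1{1-z_i}\le6T,\qquad\frac2\mu\le\frac{\chi''(1)}{\chi(1)}=\sum_{i\ne j}\frac1{(1-z_i)(1-z_j)}\le24T^2.$$
Taking $\mu=m/\kappa$ proves (9). ∎

*Proof for Theorem 1.* (a) In each mode let $\psi=\phi+aJ/50$. Since $|aJ/50|\le0.08N$, we have $0.68x^2\le\psi\le10N$. Let $g=(2+\sigma)q/(1-m)\le9$. The ratio $\nu\mu/b$ increases with $\mu$, so it is at most $g$. By (5) and $u^+=r+v^+$,
$$\Delta\phi+(u^+)^2=r^2+2\nu rp^+-\frac{\nu b+\sigma a}\mu(p^+)^2\le(1+g)r^2-\frac{\sigma a}\mu(p^+)^2.$$
Lemma 1(a) and $21/50\le\sigma$ now give
$$\psi^++(u^+)^2\le(1-a/500)\psi+(1+g+a/25)r^2.$$
Along the eigenvector $\mathbf 1$ we have $u^+=r$. The hypothesis implies $\omega^2(1+g+a/25)\le1-a/500$. Thus $\sum\psi+\|U\|^2$ contracts in expectation by the factor $1-a/500$. Its initial value is at most $9\|X(0)\|^2$, and $9/0.68<14$.

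(b) Take $\mu=m$. Since $1-b=\sigma(1-m)\ge m/4$, there is a $z$ on the unit circle with $|z-1|^2=m/(1-b)$. At this point $(z-1)^2=-zm/(1-b)$, so
$$(z-1)(z-\sigma)+m\big((1+\sigma)z-\sigma\big)=mz+(1-b)(z-1)^2+bz(z-1)=bz(z-1).$$
Consequently $\chi(z)=bz(z-1)(z-\eta G)$, where $G=1+q+\sigma q(1-1/z)$. Using $qb=m$,
$$|G|^2=(1+q)^2+\frac{mq(1+q+\sigma q)}{1-m}=1+\frac{(2+\sigma q)q}{1-m}\ge\omega^{-2}.$$
Set $\eta=z/G$. Let $Q$ multiply the first two coordinates by $1-\eta$ and keep the others. Then $Q\in\mathcal Q_\omega$ and $\chi(z)=0$, so $T=\infty$ by Lemma 2. ∎

*Proof for Theorem 2.* **Upper bound.** Take $m\le1/16$ and $a=\sqrt{m/\kappa}$. Put $\zeta=a/m$, so that $q=1/(1+(1-m)\zeta)$ and $a\zeta\le\min\{1,\zeta/4\}$. Then
$$a+\frac{(2+\sigma)q}{1-m}\le a(1-q)+\frac{3q}{1-m}\le q(a\zeta+3+4m)\le\frac{3+4m}{1+\zeta/2}.$$
Also, $3\omega^2/(1-\omega^2)=1+\vartheta h$, where $\vartheta=\frac{1+2\omega}{1+\omega}\in[1,\frac32]$. Theorem 1(a) therefore gives $T\le1000\sqrt{\kappa/m}$ whenever
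$$(1+\vartheta h)(1+4m/3)\le1+\zeta/2.$$
If $h\le-\kappa^{-1/3}$, this holds with $m=|h|/16$. Otherwise let $\bar h=\max\{h,\kappa^{-1/3}\}$ and $m=1/(16\kappa\bar h^2)$. Then $m\le\min\{1,\bar h\}/16$ and $\zeta=4\bar h$, so the condition holds again. These choices give the three upper bounds.

**Lower bound.** Fix a tuning whose worst-case time $T$ is finite. The identity operator gives (9), and the operator $Q(u)=(1+\omega)u$ gives (7) with $\eta=-\omega$. In particular, $m<2(1-\omega)$.

If $\omega<2/5$, then $h\le-1/3$, and the bound $T\gtrsim\sqrt\kappa$ from (9) suffices. If $\sigma<1/2$, then (9) gives $T\gtrsim\kappa/(1-\omega)$, which suffices in all regimes.

In the remaining case, (7) gives $m<2/3$. Theorem 1(b) then implies
$$\omega^{-2}>1+\frac{(2+\sigma q)q}{1-m}\ge\Big(1+\frac{\sigma q}{\sqrt{1-m}}\Big)^2.$$
Hence $1+h=\frac\omega{1-\omega}<\sqrt{1-m}\,\big(1+\frac a{\sigma m}\big)$, and so
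$$h+m/2<2a/m.\tag{10}$$
Together with (9), this gives $T\gtrsim\kappa h$ in the third regime. In the other two, let $\bar h=\max\{-h,\kappa^{-1/3}\}$. If $m\le4\bar h$, then (9) gives $T\gtrsim\sqrt{\kappa/\bar h}$. If $m>4\bar h$, then (10) gives $2a/m>\bar h$, so $T\gtrsim\kappa\bar h\ge\sqrt{\kappa/\bar h}$. ∎

For particular operators we need a precise notion of lag. A *run* of $Q$ starts from some $r(0)\in\mathbb R^d$ and follows
$$u(s)=r(s-1)+v(s),\qquad r(s)=u(s)-Q(u(s)),$$
where the input $v(s)$ may depend on the past. A function $F(r,v)$ is *transient* if there are constants $K$ and $K_B$ such that, for every $B\ge1$, every run, and every $v\in\mathbb R^d$,
$$\mathbb E\sum_{s=0}^{B-1}F(r(s),v)\le K\big(\|r(0)\|^2+\|v\|^2\big)+K_B\,\mathbb E\sum_{s=1}^{B-1}\|v(s)-v\|^2.\tag{11}$$
Here $K$ does not depend on $B$. We say that $Q$ has *lag at most $\ell$* if $\langle r,v\rangle-\ell\|v\|^2$ is transient. The name reflects that an estimate $\ell$ rounds behind a signal with velocity $v$ has residual $\ell v$.

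**Lemma 3.** *Let $Q\in\mathcal Q_\omega$ have lag at most $\ell\in[0,1)$. There are $m_0,c,C>0$ such that $\mathbb E\Psi(t)^2\le Ce^{-cat}\|X(0)\|^2$ whenever $m\le m_0$ and $a\le2\sqrt{\gamma\delta}$. In particular, $Q$ is scalable.*

*Proof.* Let $\lambda=1-\ell$. In each mode put $\theta=(a+\lambda\mu)/50$, $\psi=\phi+\theta J$, and $D=\mu N+r^2$. Since $|\theta J|\le0.12N$, we have $\psi\asymp N$.

We have $\nu=3+O(\sqrt m)$ and $\theta=O(\sqrt m)$. By Lemma 1(a), both $p^+$ and $v^+$ equal $p+O(\sqrt{mD})$. Identity (5), Lemma 1(a), and $b\ge\mu$ therefore give
$$\Delta\psi\le-\theta N+4rp-(4-\lambda)p^2+C\sqrt m\,D.\tag{12}$$

Let $\Phi=\sum\psi$, $\mathcal N=\sum N$, $\mathcal M=\sum\mu N$, and $\mathcal D=\mathcal M+\|R\|^2$. Condition on the history through the compression in round $t$, and omit the argument $t$. One round multiplies $\mathbb E\mathcal D$ by at most a constant. Hence, for $1\le s\le B$,
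$$\mathbb E\mathcal D(t+s)\le C_B\mathcal D,\qquad\mathbb E\|P(t+s)-P\|^2+\mathbb E\|V(t+s)-P\|^2\le C_Bm\mathcal D.$$
Sum (12) over the modes and over $B$ rounds. Replace $P(t+s)$ by $P$, and apply (11) to each agent with $v$ equal to its row of $P$. This gives
$$\mathbb E\Phi(t+B)\le\Phi-\frac{a\mathcal N+\lambda\mathcal M}{50}-(3\lambda B-4K)\|P\|^2+4K\|R\|^2+C_B\sqrt m\,\mathcal D.$$
If $\omega^{2B}\le1/4$, the contraction of $Q$ and Minkowski's inequality give
$$\mathbb E\|R(t+B)\|^2\le\tfrac12\|R\|^2+\frac4{(1-\omega)^2}\|P\|^2+C_Bm\mathcal D.$$

Let $\mathcal L=\Phi+(8K+4)\|R\|^2$. First choose $B$ so large that the total coefficient of $\|P\|^2$ is negative. Then choose $m_0$ so small that the terms in $\mathcal D$ total at most $\lambda\mathcal M/50+\|R\|^2$. We obtain
$$\mathbb E\mathcal L(t+B)\le\mathcal L-a\mathcal N/50-\|R\|^2\le(1-ca)\mathcal L.$$
Within a block, $\mathbb E\mathcal L$ grows by at most a constant factor. Also $\Psi^2\lesssim\mathcal L$ and $\mathbb E\mathcal L(0)\lesssim\|X(0)\|^2$, which proves the bound. Taking $m=m_0$ and $a=\sqrt{m_0/\kappa}$ gives (2). ∎

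*Proof for Theorem 3.* (a) Along any run,
$$\mathbb Er(s)=\eta^sr(0)+\sum_{i=1}^s\eta^{s-i+1}\mathbb Ev(i).$$
Take the inner product with $v$, write $v(i)=v+(v(i)-v)$, and apply Young's inequality. This shows that $Q$ has lag at most $\eta/(1-\eta)<1$, so Lemma 3 applies. The lower bound follows from (7) and (9).

(b) Write $R=U/2+\Xi$, where $\Xi$ has conditional mean zero and $\mathbb E\|\Xi\|^2\le\mathbb E\|U\|^2$. Eliminating $Y$ from (1) gives, in each mode,
$$v^+=(1-a)v-\mu(x-f),\qquad f=(1+\sigma)r-\sigma u=\tfrac a2u+(1+\sigma)\xi.\tag{13}$$
Put $\bar v=(v+v^+)/2$ and $H=\frac{1+\sigma}{2\mu}v^2+x(x-v)$. Multiplying (13) by $2\bar v/\mu$ gives $\Delta H=2\bar vf-2a\bar v^2/\mu$. The only part of $\bar v$ not determined by the past is $\mu(1+\sigma)\xi/2$. Therefore
$$\mathbb E\Delta H=\mathbb E\big[-2a\bar v^2/\mu+a\bar vu+(1+\sigma)^2\mu\xi^2\big].\tag{14}$$

For the upper bound, take $m$ small and $a=\sqrt{m/\kappa}$. Apply Lemma 1(a) to (13), with $(x,v,a,f)$ in place of $(y,p,b,r)$ and with $N,J$ defined accordingly. It gives $(v^+)^2\le2\bar v^2+16\mu^2(N+f^2)$, and hence $\Delta J\le-N/2+3f^2+42\bar v^2/\mu$.

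Let $\mathcal N=\sum N$ and $\Phi=\sum(H+aJ/50)\asymp\mathcal N$. Using $\bar vu\le\bar v^2/\mu+\mu u^2/4$ in (14), we obtain, conditionally on the past,
$$\mathbb E\Delta\Phi\le-a\mathcal N/100+C(a+m)\|U\|^2.$$
From $U^+=R+V^+$ we also have
$$\mathbb E\|U^+\|^2\le\omega\|U\|^2+Cm(\mathcal N+\|U\|^2).$$
Fix $C_1$ large. Then $\Phi+C_1(a+m)\|U\|^2$ contracts by a factor $1-ca$, provided $m$ and $m^2/a$ are small enough. The choice $m=c_1\kappa^{-1/3}$ with $c_1$ small gives $m^2/a=c_1^{3/2}$ and $T\lesssim1/a\lesssim\kappa^{2/3}$.

For the lower bound, let $Q=\mathrm{rand}_{d/2}$, $X(0)\ne0$, and $T<\infty$. Write $[Z]^2=\sum_t\mathbb E\|Z(t)\|^2$. Then $[V]$ is finite, and hence so is $[U]$. Since $V^+=U^+-R$, we have $[\bar V]\le[V]\le2[U]$.

The rows of $\Xi$ are conditionally independent and centered, and each has half the norm of the corresponding row of $U$. Thus $[\gamma(I-W)\Xi]^2\ge\gamma^2w^2[U]^2/4$. Multiply (14) by $\mu$ and sum over modes and time. Since $H(0)\ge0$ and $\mathbb EH(t)\to0$,
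$$\tfrac14\gamma^2w^2[U]^2\le2a[\bar V]^2+am[\bar V][U]\le(8+2m)a[U]^2.$$
Here $m<6$ by (7) and $\gamma\ge m/2$, so $a\gtrsim w^2m^2$. Then (9) gives $T^3\gtrsim(\kappa/m)(\kappa a/m)\gtrsim w^2\kappa^2$.

(c) The upper bound follows from that of Theorem 2, whose proof holds for all $d$. Suppose $T<\infty$. If $a\le\eta-1/2$, then (8) gives $a/m\ge(2\eta-1)/4$. Otherwise $a/m\gtrsim1$ by (7). In both cases (9) gives $T\gtrsim\kappa$. ∎

It remains to treat $\mathrm{top}_k$. For $v\in\mathbb R^d$, let $v^\perp$ be its component orthogonal to $\mathbf 1$.

**Lemma 4.** *Let $Q=\mathrm{top}_k$.*

*(a) If $3k>d$, then $Q$ has lag at most $1-1/(12d)$.*

*(b) If $d=3k+1$, there is a constant $C$ such that the following functions are transient:*
$$F_1=\langle r,v^\perp\rangle-C\|v^\perp\|^2,\qquad F_2=(1+1/d)\|v\|^2-\langle r,v\rangle-C\|v^\perp\|^2.$$

*Proof.* It suffices to prove (11) for constant inputs $v(s)=v$, provided ties may be broken arbitrarily. Suppose that this case holds with constant $K$, but that for some $B$ no $K_B$ works with $K+1$. By homogeneity, normalize a sequence of counterexamples so that
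$$\|r(0)\|^2+\|v\|^2+\sum_s\|v(s)-v\|^2=1.$$
The left side of (11) stays bounded, so the last sum tends to zero. Pass to a convergent subsequence in which the sets of transmitted coordinates are fixed. The limit is a constant-input run, for some choice of ties, with $\sum F\ge K+1$. This is a contradiction.

(a) Changing signs of coordinates, assume $v\ge0$. In each round, $r_i$ either increases by $v_i$ or is reset to zero. So the event $r_i(s)\in(-2v_i,0)$ occurs at most twice for each $i$. We call it an *exception*.

For $s\ge3$, *window $s$* consists of rounds $s-2,s-1,s$. We assign debts and credits within each window:

- A coordinate $i$ that is not sent in the window is *idle*, and has debt $r_i(s-1)v_i$.
- Two successive transmissions of a coordinate $j$ in the window, $g\in\{1,2\}$ rounds apart, form a *repeat*, with credit $gv_j^2/2$.

Fix a coordinate and let $f_s$ indicate that it is sent in round $s$. Checking the eight possible patterns gives
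$$r(s)v-v^2=\mathbf 1_{\rm idle}\,r(s-1)v-v^2\big(f_{s-2}f_{s-1}+f_{s-2}(1-f_{s-1})f_s\big)+v^2(f_{s-2}-f_s).$$
The last term telescopes. A repeat with $g=1$ lies in two windows, and one with $g=2$ lies in one. Hence $\sum_{s<B}(\langle r(s),v\rangle-\|v\|^2)$ equals total debt minus total credit, up to $O(\|r(0)\|^2+\|v\|^2)$.

*Any repeat pays any debt in its window, apart from exceptions.* Suppose a repeat of $j$ ends in round $s'$, and $i$ is not sent in that round. The greedy rule gives $gv_j=u_j(s')\ge|u_i(s')|$, so
$$\text{credit}\ge u_i(s')^2/(2g).\tag{15}$$
Let $i$ be idle. If $s'=s$, the credit is at least $(r_i(s-1)+v_i)^2/4\ge r_i(s-1)v_i$. If $s'=s-1$, then $g=1$ and the credit is at least $r_i(s-1)^2/2$. This covers the debt unless $0<r_i(s-1)<2v_i$, which means an exception at time $s-3$. All such unpaid debts total $O(\|v\|^2)$.

*Each window has a spare repeat.* A window contains $3k$ transmissions, so its repeats outnumber its idle coordinates by $3k-d\ge1$. We may set aside any one repeat and pay the debts with the others.

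Let $i^*$ maximize $v_i$. Call a window *good* if $i^*$ has a repeat in it or is sent in neither of its last two rounds. In the first case, set aside a repeat of $i^*$. In the second, (15) applies to every repeat with $i=i^*$. The spare credit in a good window is thus at least $v_{i^*}^2/4\ge\|v\|^2/(4d)$, except in at most four windows affected by exceptions of $i^*$.

A window that starts with a transmission of $i^*$ is good. So if a window is not good, one of the next two is. The total spare credit is therefore at least $(B/(12d)-O(1))\|v\|^2$, which proves (a).

(b) We always have $\|r(s)\|\le\omega^s\|r(0)\|+\|v\|/(1-\omega)$. For any fixed $c_0>0$, this proves both claims when $\|v^\perp\|\ge c_0\|v\|$, provided $C$ is large. Otherwise, rescale so that $v=\mathbf 1+v^\perp$. With $c_0$ small, every $v_j$ is close to $1$.

After $O(1+\|r(0)\|)$ rounds, $\|r(s)\|$ is bounded by a constant depending only on $k$. An unsent coordinate increases by at least $1/2$ per round, so waiting times are then bounded too. After boundedly many further rounds, $r_j(s)=A_j(s)v_j$, where the *age* $A_j(s)$ is the time since $j$ was last sent. All these initial rounds contribute $O(1+\|r(0)\|)$ to (11), and we discard them.

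Since ages are bounded and $c_0$ is small, an older coordinate always has priority over a younger one. With $d=3k+1$, successive transmissions of a coordinate are then $3$ or $4$ rounds apart.

At most $k$ coordinates share an age, so $\sum_jA_j\ge k+2k+3=d+2$. Thus $\langle r,v\rangle\ge(d+2)\min_jv_j^2\ge(1+1/d)\|v\|^2$ for small $c_0$. This handles $F_2$.

For $F_1$, write
$$\langle r,v^\perp\rangle=\sum_jA_j(v_j^\perp)^2+\sum_jA_jv_j^\perp.$$
The first sum is at most $C\|v^\perp\|^2$. Suppose $j$ is sent $n_j$ times in the remaining $B'$ rounds. Over a gap of length $g\in\{3,4\}$ its ages sum to $3g-6$, so $\sum_sA_j(s)=3B'-6n_j+O(1)$.

If $v_i>v_j$ and $j$ is sent at successive times $s_1<s_2$, then $i$ is sent during $(s_1,s_2]$. Otherwise we would have $u_i(s_2)>u_j(s_2)$. Hence $n_i\ge n_j-1$, and
$$\sum_s\sum_jA_j(s)v_j^\perp=-\frac6d\sum_{i<j}(v_i-v_j)(n_i-n_j)+O(1)\le O(1).\qquad∎$$

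*Proof for Theorem 4.* For $k>d/3$, combine Lemmas 3 and 4(a).

Now let $k<d/3$, and suppose that (2) holds on all paths. Zero columns remain zero, so we may assume $d=3k+1$.

**Reduction to one eigenvector.** If only one column is nonzero, $\mathrm{top}_k$ acts as the identity. Lemma 2 with $\eta=0$ and $T=O(n)$ then shows that the tunings in (2) satisfy $m\asymp1$ and $a=O(1/n)$.

The nonzero eigenvalues of $\gamma(I-W)$ are $\frac{4\gamma}3\sin^2\frac{\pi i}{2n}$, and consecutive ones have ratio at most $4$. Choose one with $\mu\asymp n^{-1/2}$, so that $\mu\to0$ and $a/\mu\to0$. Let $\mathbf e$ be a unit eigenvector for $\mu$, and take $X(0)=\mathbf e\mathbf 1^\top$.

Since $\mathrm{top}_k$ commutes with multiplication by real scalars, every iterate is $\mathbf e$ times a row vector. We obtain (4) for vectors $y,p,r\in\mathbb R^d$, where $y(0)=\mathbf 1$ and $r$ is a run with inputs $v(t)$. By (2), $\|x(t)\|^2\le C_0$ for all $t$ and $n$.

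Fix $S>0$, consider times $t\le S/\mu$, and let $n\to\infty$. The estimates below are uniform in $t$, with constants that may depend on $S$. We now use $N$, $\phi$, and $J$ for their sums over coordinates. Then $\phi=(2+o(1))N$, and (5) becomes
$$\Delta\phi=4\langle r,p\rangle-4\|p\|^2+o(1)\,(\mu N+\|r\|^2).\tag{16}$$
The same relations hold after projecting all vectors orthogonally to $\mathbf 1$. Let $N^\perp$ denote the projected version of $N$.

**A priori bounds.** From $\|r^+\|\le\omega(\|r\|+\|v^+\|)$ we get $\sum_{s\le t}\|r(s)\|^2\lesssim1+\sum_{s\le t}\|p(s)\|^2$. Thus (16) gives $N(t+1)\lesssim1+\mu\sum_{s\le t}N(s)$, and Gronwall's inequality gives $N=O(1)$. Consequently
$$\|p\|=O(\sqrt\mu),\qquad\|r(t)\|=O(\omega^t+\sqrt\mu),\qquad\|p^+-p\|+\|v^+-p\|=O(\mu).$$
The error terms in (16) therefore sum to $o(1)$.

**Averaging.** We claim that
$$\sum_{s<t}F_i(r(s),p(s))\le o(1),\qquad i=1,2.\tag{17}$$
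The first $O(\log(1/\mu))$ rounds contribute $o(1)$, and afterwards $\|r\|=O(\sqrt\mu)$. Cut the remaining rounds into blocks of fixed length $B$. In each block, apply Lemma 4(b) with $v$ equal to the first value of $p$. A full block contributes at most $O(\mu)+C_B\mu^{3/2}$, where the first constant is independent of $B$. The total is at most $O(1/B)+o(1)$. Since $B$ is arbitrary, (17) follows.

**Growth.** We have $N^\perp(0)=0$. The projected form of (16) and (17) for $F_1$ give $N^\perp(t)\le C\mu\sum_{s<t}N^\perp(s)+o(1)$. Hence $N^\perp=o(1)$ and $\sum_{s<t}\|p^\perp(s)\|^2=o(1)$. Now (16) and (17) for $F_2$ give
$$N(t)\ge d+\frac2d\sum_{s<t}\|p(s)\|^2-o(1).$$
Summing (6), and using $\mu J=O(\sqrt\mu)$ and $b=O(\mu)$, we find
$$\sum_{s<t}\|p(s)\|^2=\mu\sum_{s<t}\|y(s)\|^2+o(1)=\frac\mu2\sum_{s<t}N(s)+o(1).$$
The last two displays imply $N(t)\ge d\,e^{\mu t/d}-o(1)$. Since $x=y+o(1)$,
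$$C_0S+o(1)\ge\mu\sum_{t<S/\mu}\|y(t)\|^2\ge\frac{d^2}2\big(e^{S/d}-1\big)-o(1).$$
As $C_0$ does not depend on $S$, this is impossible for large $S$. ∎

## IV. Numerical Examples

The values in this section come from the formulas above, not from simulations.

On paths and rings, (3) allows $\omega\le1/\sqrt{10}\approx0.316$ for $\gamma=1/2$, and $\omega\le\sqrt{3/13}\approx0.480$ for $\gamma=3/40$. Both ranges hold for every $n$.

The two quantizers tested in [1] lie on opposite sides of the threshold in Theorem 3. For $\mathrm{qsgd}_5$ with $d=150$, the bias is $2/5$. This operator is scalable, although its parameter $\omega\approx0.63$ exceeds the worst-case threshold. For $\mathrm{qsgd}_3$ with $d=100$, the bias is $10/13$, and (8) requires
$$\sigma m(10\sigma-3)<a(13-10\sigma).$$
With a fixed stepsize and $a\to0$, this fails on all long paths. That agrees with the divergence reported in [1, Fig. 2]. By Theorem 3(c), no retuning gives this operator subquadratic time on paths.

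For sparsification with $d=150$, the worst-case guarantee requires $k\ge113$. In fact, $\mathrm{rand}_k$ is scalable exactly for $k\ge76$. The operator $\mathrm{top}_k$ is scalable for $k\ge51$ and is not for $k\le49$.

## V. Conclusions

SCG keeps its linear scaling under a constant amount of compression, provided the transmitted estimate lags by less than one round. Over all contractive operators, the threshold is $\omega=1/2$, with critical time $\kappa^{2/3}$ in a window of width $\kappa^{-1/3}$. For random and greedy sparsification, the thresholds are one half and one third of the coordinates.

Our lower bounds concern SCG with constant parameters. For $\mathrm{top}_k$, we have not settled the boundary case $k=d/3$. Below that boundary we rule out the uniform bound (2), but the optimal convergence time remains open.
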